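# Optimal data collection design for the fixed effects generalized least squares panel data model: a short proof of the large-sample result

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work concerns the design of data collection when a fixed budget must be split between the number of training examples and the precision of their labels. Gnecco et al. (2021) studied this problem for the Fixed Effects Generalized Least Squares (FEGLS) panel data model with first-order autoregressive noise of known correlation. Their main result is a large-sample formula for the conditional generalization error, from which the optimal trade-off follows. Its derivation relies on a matrix limit that they support numerically but do not prove. A short, self-contained proof of the formula is given here, based on one observation: changing the first and the last weight in the time average of the noise makes that average uncorrelated with the de-meaned noise. The rest is the triangle inequality and the strong law of large numbers. The number of units is fixed, and the inputs of each unit are independent and identically distributed, with a positive definite sum of covariance matrices over the units. Finite second moments replace finite fourth moments, and the convergence is almost sure. The matrix limit is not used, and is proved as a by-product.

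**Keywords** Fixed effects generalized least squares panel data model · Autoregressive noise · Conditional generalization error · Large-sample approximations · Optimal training set size

## 1 Introduction

In many applications of supervised learning, the noise in a label can be reduced by paying more for it, for instance by using a better instrument. Under a fixed budget, better labels mean fewer labels. Gnecco and Nutarelli (2019a, b) analyzed this trade-off for ordinary and weighted least squares. Gnecco and Nutarelli (2020) then treated the fixed effects panel data model with independent errors. Finally, Gnecco et al. (2021), called GNS below, allowed the errors of each unit to be serially correlated. They showed that, for $T$ observations per unit and noise variance $\sigma^2$, the conditional generalization error of the FEGLS estimates behaves like $K_i\sigma^2/T$, with an explicit constant $K_i$. They deduced the optimal cost per example from this formula.

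The proof in GNS is the only earlier one that I could find. It expands the error into six terms, evaluates two matrix expressions in closed form, and establishes three probability limits. One limit uses eigenvalue bounds for Toeplitz matrices, the Courant–Fischer theorem, and a strong law for weighted sums. Another depends on the unproved assumption in their Eq. (22).

This paper reaches the same formula without the expansion. The prediction error is split into two uncorrelated terms and a remainder that involves only two noise values, so no cross term has to be computed or shown to vanish. The vector that produces the splitting also gives the pseudoinverse in the FEGLS estimate, and only sample averages are left. No result of GNS is used, and the only limit theorem needed for the formula is Kolmogorov's strong law.

The ingredients are classical. Up to normalization, the vector just mentioned contains the weights of the best linear unbiased estimate of the mean of an autoregressive series. That estimate was compared with the sample mean by Grenander (1954), Chipman et al. (1968), and Anděl (1970). The expression for the pseudoinverse is a special case of an identity of Khatri (1966); see also de Hoog et al. (1990). The quasi-differencing of the inputs is due to Prais and Winsten (1954). Each of these facts is reproved below in a few lines, and the contribution is their use to shorten the argument.

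In summary, under the assumptions of GNS, with their Eq. (22) removed and with second moments in place of fourth ones, their formula holds almost surely. Their conclusions on the optimal cost then hold, as the budget grows, for the exact conditional error as well as for its approximation.

The paper is organized as follows. Section 2 recalls the model. Section 3 states the large-sample formula, and Sect. 4 derives the optimal trade-off. Section 5 contains a numerical comparison, and Sect. 6 a discussion. The proofs for Sect. 3 are in Appendices 1 and 2. Appendix 3 covers the other large-sample regimes of GNS.

## 2 Background

For $N$ units and $T\ge 2$ times, one observes inputs $x_{n,t}\in\mathbb R^p$ and noisy outputs

$$z_{n,t}=\eta_n+\beta'x_{n,t}+\varepsilon_{n,t},\qquad n=1,\dots,N,\quad t=1,\dots,T. \tag{1}$$

The fixed effects $\eta_n\in\mathbb R$ and the vector $\beta\in\mathbb R^p$ are unknown. Let $X_n$ be the $T\times p$ matrix with rows $x_{n,t}'$, and let $z_n,\varepsilon_n\in\mathbb R^T$ collect the outputs and the noises of unit $n$. A bar denotes an average over $t$, and $\mathcal X$ denotes the set of all training inputs.

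The noise is independent of $\mathcal X$, has mean zero, and is uncorrelated across units. Within a unit,

$$\mathbb E\{\varepsilon_n\varepsilon_n'\}=\sigma^2\Psi,\qquad \Psi_{s,t}:=\rho^{|s-t|}, \tag{2}$$

where $\sigma>0$, and $\rho\in(-1,1)$ is known. Let $\mathbf 1\in\mathbb R^T$ be the vector of ones, and set

$$Q:=I-\tfrac1T\mathbf 1\mathbf 1',\qquad \ddot X_n:=QX_n,\qquad \Phi:=Q\Psi Q,\qquad S:=\sum_{n=1}^N\ddot X_n'\Phi^+\ddot X_n, \tag{3}$$

where $\Phi^+$ is the Moore–Penrose pseudoinverse of $\Phi$. When $S$ is invertible, the FEGLS estimates (Kiefer 1980) are

$$\hat\beta:=S^{-1}\sum_{n=1}^N\ddot X_n'\Phi^+Qz_n,\qquad \hat\eta_n:=\bar z_n-\hat\beta'\bar x_n. \tag{4}$$

Since $Qz_n=\ddot X_n\beta+Q\varepsilon_n$ and $\Phi^+\Phi\Phi^+=\Phi^+$, the estimation error $\delta:=\hat\beta-\beta$ satisfies

$$\delta=S^{-1}\sum_{n=1}^N\ddot X_n'\Phi^+Q\varepsilon_n,\qquad \mathbb E\{\delta\delta'\mid\mathcal X\}=\sigma^2S^{-1}. \tag{5}$$

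## 3 Conditional generalization error and its large-sample limit

Fix a unit $i$ and a test input $x_i^{test}$, which is independent of the training data and has finite second moments. The conditional generalization error is

$$R_i:=\mathbb E\Big\{\big(\hat\eta_i+\hat\beta'x_i^{test}-\eta_i-\beta'x_i^{test}\big)^2\,\Big|\,\mathcal X\Big\}. \tag{6}$$

The analysis rests on the vector $w\in\mathbb R^T$ defined by

$$w:=(1+b,\,1,\,\dots,\,1,\,1+b)',\qquad b:=\frac{\rho}{1-\rho}. \tag{7}$$

Set also $\kappa:=\frac{1+\rho}{1-\rho}$ and $\tau:=\mathbf 1'w=T+2b=T-1+\kappa$, both of which are positive. As shown in Appendix 1,

$$\Psi w=\kappa\mathbf 1. \tag{8}$$

In particular $Q\Psi w=0$, so $w'\varepsilon_i$ is uncorrelated with the de-meaned noise. Let $d_i:=x_i^{test}-\bar x_i$ and $G_i:=\mathbb E\{d_i'S^{-1}d_i\mid\mathcal X\}$. It follows (Appendix 1) that, for any training inputs for which $S$ is invertible,

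$$\left|\frac{\sqrt{R_i}}{\sigma}-\sqrt{\frac{\kappa\tau}{T^2}+G_i}\right|\le\frac{2|b|}{T}. \tag{9}$$

Equation (8) also yields (Appendix 2)

$$\Phi^+=\Psi^{-1}-\frac{ww'}{\kappa\tau}. \tag{10}$$

Next, let $N$ be fixed and $T\to\infty$. The following assumption is made.

**(H)** For each unit $n$, the inputs $x_{n,1},x_{n,2},\dots$ are independent and identically distributed (i.i.d.), with mean $\mu_n$ and finite covariance matrix $\Sigma_n$. The matrix $A_N:=\frac{1+\rho^2}{1-\rho^2}\sum_{n=1}^N\Sigma_n$ is positive definite.

Inputs of different units may be dependent and may have different distributions. Under (H), it is proved in Appendix 2 that

$$\lim_{T\to\infty}\frac ST=A_N\qquad\text{almost surely.} \tag{11}$$

Hence, almost surely, $S$ is invertible for all large $T$. Combining (9) and (11) gives the main result: *under* (H), *almost surely,*

$$\lim_{T\to\infty}\frac{T R_i}{\sigma^2}=K_i:=\frac{1+\rho}{1-\rho}+\mathbb E\Big\{\big\|A_N^{-1/2}(\mu_i-x_i^{test})\big\|_2^2\Big\}. \tag{12}$$

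This is the approximation $R_i\simeq K_i\sigma^2/T$ of GNS, Eqs. (25)–(26), with the same constant.

**Remark 3.1** GNS assume in their Eq. (22) that $\Phi^+-Q\Psi^{-1}Q$ tends to zero in spectral norm. This is not needed for (12), but it is true for every $\rho\in(-1,1)$. Indeed (Appendix 2),

$$\big\|\Phi^+-Q\Psi^{-1}Q\big\|_2=\frac{2\rho^2(T-2)}{(1+\rho)\,T\,\big((1-\rho)T+2\rho\big)}. \tag{13}$$

## 4 Optimal trade-off between training set size and precision of supervision

Following GNS, let each example cost $c\in[c_{\min},c_{\max}]$, where $0<c_{\min}<c_{\max}$. The noise variance is $\sigma^2(c)=kc^{-\alpha}$ with $k,\alpha>0$, and $\rho$ does not depend on $c$. A budget $C$ pays for the first $T(c):=\lfloor C/(Nc)\rfloor$ observations of each unit. Let $R_i(c)$ be the resulting error (6). Then

$$C\,R_i(c)=Nkc^{1-\alpha}\cdot\frac{C}{Nc\,T(c)}\cdot\frac{T(c)R_i(c)}{\sigma^2(c)}.$$

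The second factor lies between $1$ and $1+1/T(c)$. The third depends on $c$ only through $T(c)$, because the prediction error is linear in the noise. Moreover, $T(c)\ge T(c_{\max})\to\infty$ as $C\to\infty$. So, under (H), Eq. (12) gives

$$\lim_{C\to\infty}\ \sup_{c\in[c_{\min},c_{\max}]}\big|C\,R_i(c)-NK_ikc^{1-\alpha}\big|=0\qquad\text{almost surely.} \tag{14}$$

The bound on the second factor gives the same uniform limit for $C$ times the objective $K_ikc^{-\alpha}/(T(c)-1)$ in Eq. (28) of GNS. Since $K_i>0$, the limit $NK_ikc^{1-\alpha}$ is minimized by:

1. $c^\circ=c_{\min}$, if $0<\alpha<1$ (decreasing returns to scale);
2. $c^\circ=c_{\max}$, if $\alpha>1$ (increasing returns to scale);
3. every $c\in[c_{\min},c_{\max}]$, if $\alpha=1$ (constant returns to scale).

These are the three cases of GNS. By (14), they also describe the exact error as $C\to\infty$. Almost surely, its minimizers converge to $c^\circ$ in the first two cases, and $\sup_cR_i(c)/\inf_cR_i(c)\to1$ in the third. Summing (14) over $i$ gives the same conclusions for the total error over all units.

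## 5 Numerical comparison

No new simulations are reported, but (14) can be compared with those of GNS, where $c_{\max}=2c_{\min}$. It predicts that the error at $c_{\max}$ is about $2^{1-\alpha}$ times the error at $c_{\min}$. For $\alpha=0.5,\ 1.5,\ 1$, this ratio is $1.41,\ 0.71,\ 1$. The averages of the first ten repetitions in their Tables 1–3 give the ratios $1.41,\ 0.69,\ 0.99$.

## 6 Discussion and possible extensions

The proof treats the noise and the inputs separately. Inequality (9) needs no assumption on the distribution of the training inputs. Their independence over time is used only to obtain the limits of two sample averages in the proof of (11).

Consequently, (11), (12), and (14) remain true when the inputs of each unit are stationary and ergodic with finite second moments. One uses Birkhoff's ergodic theorem in place of the strong law, and replaces $A_N$ by $(1-\rho^2)^{-1}\sum_n\operatorname{Var}(x_{n,2}-\rho x_{n,1})$, assumed positive definite. The case in which $\rho$ must be estimated is not covered, either here or in GNS.

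## Appendix 1: proofs of Eqs. (8) and (9)

**Proof of Eq. (8)** The two extra weights in $w$ supply the missing tails of a two-sided geometric series. Indeed, $b\rho^{t-1}=\sum_{j\ge t}\rho^j$ and $b\rho^{T-t}=\sum_{j>T-t}\rho^j$, so

$$(\Psi w)_t=b\rho^{t-1}+\sum_{s=1}^T\rho^{|t-s|}+b\rho^{T-t}=\sum_{j\in\mathbb Z}\rho^{|j|}=\kappa.\qquad\square$$

**Proof of Eq. (9)** By (1) and (4), the prediction error in (6) is

$$\bar\varepsilon_i+d_i'\delta=\frac{w'\varepsilon_i}{T}+d_i'\delta-\frac bT(\varepsilon_{i,1}+\varepsilon_{i,T}). \tag{A.1}$$

Consider the three terms on the right in the norm $\mathbb E\{(\cdot)^2\mid\mathcal X\}^{1/2}$. Given $\mathcal X$, the vector $d_i$ is independent of the noise.

By (8), $w'\varepsilon_i$ is orthogonal to the entries of every $Q\varepsilon_n$. By (5), it is therefore orthogonal to $d_i'\delta$. The squared norms of the first two terms are $\sigma^2w'\Psi w/T^2=\sigma^2\kappa\tau/T^2$ and $\sigma^2G_i$, so their sum has norm $\sigma\sqrt{\kappa\tau/T^2+G_i}$. The third term has norm at most $2|b|\sigma/T$. The triangle inequality gives (9). $\square$

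## Appendix 2: proofs of Eqs. (10)–(13)

Define the $T\times T$ matrix $L$ by $(Ly)_1:=y_1$ and $(Ly)_t:=(y_t-\rho y_{t-1})/\sqrt{1-\rho^2}$ for $t\ge2$. By (2), $\varepsilon_{n,t}-\rho\varepsilon_{n,t-1}$ is uncorrelated with all earlier noises and has variance $\sigma^2(1-\rho^2)$. Hence $L\Psi L'=I$, so $\Psi$ is invertible and $\Psi^{-1}=L'L$.

**Proof of Eq. (10)** Let $H$ be the right-hand side of (10), which is symmetric. By (8), $H\mathbf 1=0$ and $H\Psi=I-w\mathbf 1'/\tau$. Therefore $H\Phi=H\Psi Q=Q$. Thus $H$ and $\Phi$ both vanish on $\mathbf 1$ and are inverse to each other on its orthogonal complement, which means that $H=\Phi^+$. $\square$

**Proof of Eq. (11)** Fix $n$, and set $u_t:=x_{n,t}-\mu_n$ and $v_t:=u_t-\rho u_{t-1}$. Let $U$ have rows $u_t'$. Since $\Phi^+\mathbf 1=0$, one has $\ddot X_n'\Phi^+\ddot X_n=U'\Phi^+U$. Then (10) and $\Psi^{-1}=L'L$ give

$$\frac1T\ddot X_n'\Phi^+\ddot X_n=\frac{u_1u_1'}{T}+\frac{1}{(1-\rho^2)T}\sum_{t=2}^Tv_tv_t'-\frac{T}{\kappa\tau}\,mm', \tag{A.2}$$

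where $m:=U'w/T=\bar u+b(u_1+u_T)/T$.

By the strong law, $\bar u\to0$ almost surely. This implies $u_T/T\to0$, hence $m\to0$. As $T/\tau\to1$, the first and last terms on the right of (A.2) tend to zero.

The matrices $v_tv_t'$ are i.i.d. along even $t$, and also along odd $t$, with mean $(1+\rho^2)\Sigma_n$. By the strong law for these two subsequences, the middle term tends almost surely to $\frac{1+\rho^2}{1-\rho^2}\Sigma_n$. Summing over $n$ gives (11). $\square$

**Proof of Eq. (12)** Almost surely, $TS^{-1}\to A_N^{-1}$ by (11), and $\bar x_i\to\mu_i$. Therefore

$$TG_i=\operatorname{tr}\big(TS^{-1}\,\mathbb E\{d_id_i'\mid\mathcal X\}\big)\to\mathbb E\Big\{\big\|A_N^{-1/2}(\mu_i-x_i^{test})\big\|_2^2\Big\}.$$

Also $\kappa\tau/T\to\kappa$. Multiplying (9) by $\sqrt T$ now gives $\sqrt{TR_i}/\sigma\to\sqrt{K_i}$. $\square$

**Proof of Eq. (13)** Multiplying (10) by $Q$ on both sides gives $Q\Psi^{-1}Q-\Phi^+=(Qw)(Qw)'/(\kappa\tau)$. The spectral norm of this matrix is $\|Qw\|_2^2/(\kappa\tau)$, and $\|Qw\|_2^2=b^2(2-4/T)$. Substituting the values of $b$, $\kappa$, and $\tau$ gives (13). $\square$

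## Appendix 3: the regimes with many units, and their optimization problems

GNS also let $N\to\infty$, in the case $\rho=0$ and with all the $x_{n,t}$ i.i.d. with mean $\mu$ and positive definite covariance matrix $\Sigma$. Here $b=0$ and $\Phi^+=Q$, so (9) becomes the identity $R_i=\sigma^2(1/T+G_i)$. With $u_{n,t}:=x_{n,t}-\mu$,

$$S=\sum_{n=1}^N\Big(\sum_{t=1}^Tu_{n,t}u_{n,t}'-T\bar u_n\bar u_n'\Big). \tag{A.3}$$

First, let $T$ be fixed. The $N$ summands are i.i.d. with mean $(T-1)\Sigma$, so almost surely

$$N(T-1)G_i\to K_i':=\mathbb E\{d_i'\Sigma^{-1}d_i\mid X_i\}.$$

Second, let both $N$ and $T$ tend to infinity. The positive semi-definite matrix $T\sum_n\bar u_n\bar u_n'$ has mean $N\Sigma$. By Markov's inequality and the law of large numbers, $S/(NT)\to\Sigma$ in probability. Since also $\bar x_i\to\mu$, one gets, in probability,

$$N(T-1)G_i\to K_i'':=\mathbb E\big\{\|\Sigma^{-1/2}(\mu-x_i^{test})\|_2^2\big\}.$$

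These two limits are Eqs. (A.51) and (A.53) of GNS. As in that work, the approximations are then optimized with $NTc=C$, ignoring rounding.

In the first regime, the objective is

$$\frac{kc^{-\alpha}}{T}+\frac{kK_i'T\,c^{1-\alpha}}{C(T-1)}.$$

Its derivative has the sign of $(1-\alpha)K_i'T^2c-\alpha C(T-1)$. So $c^\circ=c_{\max}$ if $\alpha\ge1$ or $K_i'=0$. Otherwise, $c^\circ$ is the point of $[c_{\min},c_{\max}]$ nearest to $\frac{\alpha C(T-1)}{(1-\alpha)K_i'T^2}$.

In the second regime, with $T-1$ replaced by $T$, the objective is $kc^{-\alpha}/T+kK_i''c^{1-\alpha}/C$. The constraints are $N\ge N_{\min}$ and $T\ge T_{\min}$, where $C\ge N_{\min}T_{\min}c_{\max}$. For each $c$, the largest admissible value $T=C/(N_{\min}c)$ is optimal. The objective then equals $k(N_{\min}+K_i'')c^{1-\alpha}/C$, which leads to the three cases of Sect. 4.
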